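\documentclass[final,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[colorlinks]{hyperref}

\def\R{{\mathbb R}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\OPT}{OPT}

\newtheorem{thm}{Theorem}
\newtheorem{coll}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{frontmatter}

\title{Analysis of Greedy Sampling for HodgeRank: \\ Worst-Case Guarantees for the Fiedler Vector Heuristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stability of a ranking computed from pairwise comparisons is governed by the Fiedler value of the comparison graph. A standard way to make this value large is the greedy rule of Ghosh and Boyd, which repeatedly compares the two items that are farthest apart in a Fiedler vector. This rule has been used for twenty years without an approximation guarantee. In this paper, we determine its worst-case performance on $n$ items up to a factor $n^{o(1)}$. For every initial graph and every way of breaking ties, $m\ge(1+\epsilon)n$ greedy samples give a Fiedler value of at least $(m/n)\,n^{-o(1)}$, while no graph with $m$ edges exceeds $2m/(n-1)$. More generally, for every budget $k$, adding $(1+\epsilon)k$ greedy samples to a dataset comes within a factor $(1+\sqrt{n/k})\,n^{o(1)}$ of adding the best $k$ samples. Exactly solvable examples show that neither the factor $\sqrt{n/k}$ nor the additional samples can be dispensed with. The proof rests on a new inequality for growing graphs, which limits how many edges can be inserted between vertices that a random walk is able to tell apart.
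\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Intro}

Crowdsourcing has made pairwise comparisons easy to collect, but each comparison still has a price, and a study of $n$ items can usually afford only a small fraction of the $\binom n2$ pairs. The experimenter has to decide which pairs to sample.

HodgeRank \cite{Hodge} gives this decision a precise objective. The sampled pairs form a graph, and the ranking solves a linear system in its Laplacian. The sensitivity of the ranking to noise is the reciprocal of the second smallest eigenvalue $\lambda_2$, known as the \emph{Fiedler value} or algebraic connectivity. A good sampling scheme is thus one that makes $\lambda_2$ large \cite{OBO}.

Osting, Xiong, Xu and Yao \cite{OXXY} compared three schemes by this measure. Two are uniform random sampling, with and without replacement, and for these they found the asymptotic Fiedler value. The third is \emph{greedy sampling}, the heuristic of Ghosh and Boyd \cite{GB}: compute a Fiedler vector $\psi$, add the pair $(i,j)$ with the largest value of $(\psi(i)-\psi(j))^2$, and repeat. Greedy sampling did best in their experiments, especially on sparse graphs. They recommended it as the first stage of data collection for small $n$, and concluded that the three schemes behave alike for large $n$.

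The statements about greedy sampling rest on experiments alone. To our knowledge, no approximation guarantee has been proved for the rule, there or elsewhere; the gap was noted again recently in \cite{YB}. The difficulty is that the rule looks at a single eigenvector, while the number of eigenvalues near $\lambda_2$ can be of order $n$. A step may then leave $\lambda_2$ unchanged, and perturbation theory says little about many steps. Two questions have therefore remained open: (i) does greedy sampling always produce a well-connected graph, and from how many samples? (ii) when some data are already available, how far can it fall behind the best choice of further samples?

We answer both questions up to a factor $\exp(O(\sqrt{\log n\log\log n}))=n^{o(1)}$. The results hold with or without repeated comparisons, and for any choice among Fiedler vectors and tied pairs. For fixed $\epsilon>0$, we prove the following.
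\begin{enumerate}
\item[i)] After $m\ge(1+\epsilon)n$ greedy samples, $\lambda_2\ge (m/n)\,n^{-o(1)}$. So the graph grown greedily from the empty graph is within a factor $n^{o(1)}$ of the best design at all these sample sizes at once.
\item[ii)] For every initial dataset and every $k$, taking $(1+\epsilon)k$ greedy samples comes within a factor $(1+\sqrt{n/k})\,n^{o(1)}$ of the best $k$ samples.
\item[iii)] The factor $\sqrt{n/k}$ is necessary. There are trees on which every greedy run needs a number of samples of order $\sqrt{nk}$ to match $k$ well-chosen ones.
\end{enumerate}
The first two statements follow from Theorem \ref{tm}, and the third is Theorem \ref{tm2}. The proof does not follow the eigenvalues from step to step. It uses the fact that random walks started at the two ends of a greedy edge remain distinguishable for a time of order $1/\lambda_2$, and shows that only a limited number of edges can have this property when they are inserted.

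\bigskip

\textbf{Outline}. Earlier work is discussed in Section \ref{sec:relatedwork}. Section \ref{sec:framework} states the guarantees and the lemmas behind them. Section \ref{sec:examples} gives the matching examples, and Section \ref{sec:conclusion} describes what remains open. The proofs are in \ref{proof} and \ref{proof2}.

\section{Related Work}\label{sec:relatedwork}

\subsection{Sampling for HodgeRank}

HodgeRank was introduced in \cite{Hodge}. In \cite{OBO}, maximizing $\lambda_2$ was identified with E-optimal experimental design and greedy sampling was applied to ranking; see \cite{XXCHY} for its later use in crowdsourcing. Uniform random sampling needs about $\frac12 n\log n$ samples to connect the graph \cite{ER}. For $m=\frac12p_0n\log n$ with $p_0>1$ fixed, Theorem 1 of \cite{OXXY}, which builds on \cite{KOB}, states that with high probability
\begin{equation}\label{eq:random}
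\frac{\lambda_2}{2m/n}=a(p_0)+o(1),
\end{equation}
where $a(p_0)\in(0,1)$ solves $p_0-1=ap_0(1-\log a)$.

\subsection{Maximizing the Fiedler value}

Ghosh and Boyd \cite{GB} studied the problem of adding $k$ edges so as to maximize $\lambda_2$, and proposed a semidefinite relaxation together with the greedy rule. The problem is NP-hard \cite{Mosk}. The algorithms of \cite{KMST,MPS} guarantee a value that is roughly quadratic in the optimum. Yalamanchili and Bhaskara \cite{YB} recently obtained a constant fraction of the optimum with $O(k)$ edges, by rounding a new semidefinite program. Their ratio is better than that of greedy sampling, and Theorem \ref{tm2} shows that for small $k$ the difference is real. None of these analyses applies to the greedy rule.

The rule remains a standard method because it needs only one eigenvector per step. In the benchmark of \cite{ZGL}, it offered the best balance of quality and running time among the existing methods for building a graph from scratch. On the other hand, computations on cycles in \cite{PS} show it losing a factor of almost three to an explicit construction.

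\subsection{Random walks and electrical flows}

In a fixed graph, random walks started at the two ends of a typical edge are hard to distinguish. This can be shown by entropy, as in \cite{BDKY}, and is related to the localization of electrical flows \cite{SRS}. Our Lemma \ref{lm2} is an online statement of this kind, in which each edge is examined in the graph present at its own insertion. The results for a fixed graph do not give it directly, because adding edges can make two walks either easier or harder to distinguish.

We borrow four techniques. Passing from a large trace of a power of a Markov matrix to a small set with small boundary is the method of Arora, Barak and Steurer \cite{ABS}. The dyadic truncation used to extract that set is Maz'ya's \cite{Mazya}. Bounding an inverse Laplacian in the maximum norm by mixing is as in \cite{KM}, and counting edges of large resistance by a determinant is as in online row sampling \cite{CMP}. In addition, the degree matrix of an optimal augmentation, which we use as a killing rate, also serves as a comparison object in \cite{YB}.

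\section{Analysis of greedy sampling}\label{sec:framework}

Let $V=\{1,\dots,n\}$ with $n\ge3$. A graph on $V$ has nonnegative weights $\omega_{ij}$, which in ranking count the comparisons of $i$ with $j$. Its Laplacian is
\[
L=\sum_{i<j}\omega_{ij}(e_i-e_j)(e_i-e_j)^T .
\]
A \emph{Fiedler vector} is a nonzero $\psi\bot\one$ with $L\psi=\lambda_2\psi$. In a connected graph, the effective resistance between $i$ and $j$ is the least $R$ such that $(f(i)-f(j))^2\le R\,f^TLf$ for all $f$. We write $\preceq$ for the semidefinite order. Inequalities and absolute values of vectors are entrywise. Our losses are powers of
\[
\xi_n=\exp\sqrt{\log n\,\log\log n}=n^{o(1)} .
\]

\subsection{Stability of HodgeRank}

The HodgeRank score is $\hat x=L^\dag y$, where $y$ is the divergence of the comparison data \cite{Hodge}. On a connected graph, an error $\delta y$ in the data moves $\hat x$ by at most $\|\delta y\|/\lambda_2$, with equality when $\delta y$ is a Fiedler vector. Since $m$ comparisons give $\tr L=2m$, every design of that size satisfies
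\begin{equation}\label{eq:trace}
\lambda_2\le \frac{2m}{n-1}.
\end{equation}

\subsection{Greedy sampling schemes}

Start from a graph $G_0$, which may be empty. At step $t\ge1$, choose any Fiedler vector $\psi_t$ of $G_{t-1}$ and any pair $(i_t,j_t)$ that maximizes $\psi_t(i)-\psi_t(j)$. Add one unit of weight to this pair to obtain $G_t$. The Laplacians satisfy
\[
L_t=L_{t-1}+b_tb_t^T,\qquad b_t=e_{i_t}-e_{j_t}.
\]
We consider two versions.
\begin{enumerate}
\item \emph{Greedy sampling with replacement}. The maximum is over all pairs, and $G_0$ may have arbitrary weights.
\item \emph{Greedy sampling without replacement}. The graph $G_0$ is simple, and the maximum is over nonadjacent pairs. The run can continue until the graph is complete.
\end{enumerate}
A \emph{greedy run} means a run of either version.

We compare a greedy run of $m$ steps with an arbitrary multigraph $H$ of $k\ge1$ unit edges such that $G_0+H$ is connected. Let $L_H$ be the Laplacian of $H$ and $d_H$ its vector of degrees. Let $\lambda^*$ be the Fiedler value of $G_0+H$, and $R^*$ the largest effective resistance between two vertices of $G_0+H$.

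\subsection{Fiedler vectors and separated pairs}

For a vector $\kappa$ with positive entries, put $L^\kappa=L+\diag(\kappa)$. Consider the continuous-time random walk with generator $-L$, killed at rate $\kappa(x)$ when it is at $x$. Started from $i$, it dies at $x$ with probability $(L^\kappa)^{-1}(i,x)\,\kappa(x)$. For $b=e_i-e_j$, define the \emph{separation} of the pair as the $\ell_1$ distance between the two distributions:
\begin{equation}\label{eq:sep}
\sep_\kappa(L,b)=\kappa^T\big|(L^\kappa)^{-1}b\big|=\max\{b^Tf\colon |L^\kappa f|\le\kappa\}.
\end{equation}

Fix any number $\lambda>\lambda_2(G_m)$, and set
\begin{equation}\label{eq:kappa}
a=\min\Big\{\frac{\lambda n}{k},\ \frac{8\lambda\log n}{\lambda^*}\Big\},
\qquad
\kappa=a\Big(d_H+\frac kn\one\Big).
\end{equation}
The total killing rate is $\|\kappa\|_1=3ak$, which is small when greedy sampling has done badly. Even so, every greedy pair is well separated.

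\begin{lem}\label{lm1}
Let $a$ and $\kappa$ be given by \eqref{eq:kappa}. If $a\le1$, then $\sep_\kappa(L_{t-1},b_t)\ge1/4$ for $1\le t\le m$.
\end{lem}

The next lemma is the main technical result. It concerns any growing graph and makes no reference to eigenvectors.

\begin{lem}\label{lm2}
There is an absolute constant $C_0>0$ with the following property. Let $w>0$, and let $\kappa$ be a positive vector with $\min\kappa\ge\|\kappa\|_1/(3n)$. Let $\Delta_0,\dots,\Delta_N$ be Laplacians on $V$, and let $b_t=e_{i_t}-e_{j_t}$. Suppose that
\[
\Delta_t\succeq\Delta_{t-1}+wb_tb_t^T
\quad\text{and}\quad
\sep_\kappa(\Delta_t,b_t)\ge\tfrac18
\qquad(1\le t\le N).
\]
Then $wN\le\xi_n^{C_0}\|\kappa\|_1$.
\end{lem}

\textbf{Remark.} The factor $\xi_n^{C_0}$ cannot be replaced by a constant. Let $\Delta_0$ be the Laplacian of a hypercube, and double its edges one at a time. Take $w=1$ and $\kappa=4\cdot\one$. The coordinate functions with values $\pm\frac12$ show that every separation is at least $1$, while $N/\|\kappa\|_1=\frac18\log_2n$.

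\subsection{Samples of large resistance}

Lemma \ref{lm1} measures a pair before its edge is added, and Lemma \ref{lm2} measures it afterwards. By the Sherman--Morrison formula,
\begin{equation}\label{eq:SM}
\sep_\kappa(L_{t-1}+wb_tb_t^T,b_t)=\frac{\sep_\kappa(L_{t-1},b_t)}{1+wr_t},
\qquad r_t=b_t^T(L_{t-1}^\kappa)^{-1}b_t .
\end{equation}
A sample with large resistance $r_t$ therefore counts only with weight about $1/r_t$. The following lemma bounds the number of such samples.

\begin{lem}\label{lm3}
Let $a$ and $\kappa$ be given by \eqref{eq:kappa}, and let $\epsilon>0$. Put
\[
X=\frac1{a(1+R^*)},\qquad \rho=12(1+R^*)X^{2/(2+\epsilon)} .
\]
If $X>1$, then at most $(1+\epsilon/2)k$ steps have $r_t>\rho$.
\end{lem}

\subsection{Asymptotic analysis of the Fiedler value}

Together, the three lemmas give a lower bound on $a$, and hence on the Fiedler value.

\begin{thm}\label{tm}
For each $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ such that the following holds. Let $G_0$ be any graph on $n$ vertices, and let $H$ be any multigraph with $k\ge1$ unit edges such that $G_0+H$ is connected. Then every greedy run from $G_0$ with $m\ge(1+\epsilon)k$ steps satisfies
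\begin{equation}\label{eq:main}
\lambda_2(G_m)\ \ge\ \xi_n^{-C_\epsilon}\ \frac{\max\{\lambda^*,\,k/n\}}{1+R^*},
\end{equation}
where $\lambda^*$ and $R^*$ are the Fiedler value and the largest effective resistance of $G_0+H$.
\end{thm}

Two choices of $H$ answer the questions of Section \ref{Intro}. In the corollaries, $C_\epsilon$ may be larger than in the theorem.

\begin{coll}\label{co1}
From any initial graph, every greedy run with $m\ge(1+\epsilon)n$ steps satisfies
\[
\lambda_2(G_m)\ge\xi_n^{-C_\epsilon}\,\frac mn .
\]
\end{coll}

Let $\OPT_k(G_0)$ be the largest Fiedler value obtainable by adding $k$ unit edges to $G_0$, with repetitions allowed.

\begin{coll}\label{co2}
Let $G_0$ have integer weights and let $k\ge1$. Every greedy run with $m\ge(1+\epsilon)k$ steps satisfies
\[
\lambda_2(G_m)\ge\xi_n^{-C_\epsilon}\,\frac{\OPT_k(G_0)}{1+\sqrt{n/k}} .
\]
\end{coll}

All results of this section are proved in \ref{proof}.

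\textbf{Remark.} The only property of the chosen pair that the proof uses is $\psi_t(i_t)-\psi_t(j_t)\ge\|\psi_t\|_\infty$. The same guarantees thus hold if an item of largest $|\psi_t|$ is compared with any item of the opposite sign.

\section{Examples}\label{sec:examples}

We now test the guarantees on two families for which the greedy run can be computed exactly. The first has a small budget, and the second starts from the empty graph. The computations are in \ref{proof2}.

\subsection{Small budgets}

The extreme entries of a Fiedler vector can lie at the ends of long pendant paths, where a new edge does little good. Take two centers and attach to each of them $kh$ paths with $h$ edges, called \emph{legs}. Join the tip of one leg of the first center to the tip of one leg of the second. The result is a tree $S_{k,h}$ with $n=2kh^2+2$ vertices.

\begin{thm}\label{tm2}
Let $k\ge1$ and $h\ge2$. Then $\OPT_k(S_{k,h})\ge1/(8h^2)$, and this bound is reached with $k$ distinct new edges. Every greedy run from $S_{k,h}$ with $m+1\le kh/3$ satisfies
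\[
\lambda_2(G_m)\le\frac{3(m+1)}{2kh^3}.
\]
In particular, if $h\ge9$ and $m\le2k$, then $\OPT_k(S_{k,h})\ge\frac1{72}\sqrt{n/k}\ \lambda_2(G_m)$.
\end{thm}

Since $k$ and $h$ are free, Corollary \ref{co2} is sharp up to $n^{o(1)}$ at every polynomial scale of $k$ below $n$. No tie-breaking rule helps on these trees.

\subsection{Sampling from the empty graph}

\begin{thm}\label{tm3}
Let $G_0$ be empty. The following hold for both versions of greedy sampling.
\begin{enumerate}
\item[(a)] There is a run in which $G_{n-1}$ is a path. Then $\lambda_2(G_{n-1})\le\pi^2/n^2$, whereas $\OPT_{n-1}(G_0)\ge1$.
\item[(b)] There is a run in which $\lambda_2(G_m)=r$ whenever $m=rn-\binom{r+1}2$ and $1\le r\le n-2$.
\end{enumerate}
\end{thm}

Part (a) shows that Theorem \ref{tm} and Corollary \ref{co2} fail for $\epsilon=0$. In part (b), $\lambda_2/(2m/n)\to1/2$ when $r=o(n)$. In \eqref{eq:random}, $a(p_0)>1/2$ as soon as $p_0>2/(1-\log2)\approx6.52$. Hence, with unfavorable ties, greedy sampling is asymptotically worse than random sampling, by a factor that tends to $2$ as $p_0$ grows.

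\subsection{Discussion}

Corollary \ref{co1} gives theoretical support to the greedy first stage proposed in \cite{OXXY}. After $(1+\epsilon)n$ comparisons the sensitivity $1/\lambda_2$ is already $n^{o(1)}$, while uniform sampling still leaves the graph disconnected. Together with \eqref{eq:random} and \eqref{eq:trace}, the corollary also confirms that above the connectivity threshold the greedy and random schemes agree up to a factor $n^{o(1)}$. By Theorem \ref{tm3}(b), they need not agree up to $1+o(1)$.

When only $k\ll n$ comparisons are to be added to an existing dataset, the rule can lose a polynomial factor. Theorem \ref{tm} shows that this happens only if the optimally augmented graph has a pair of items at polynomially large effective resistance. In that case a method such as \cite{YB} has the better guarantee.

\section{Conclusion}\label{sec:conclusion}

We have shown that, with a fraction $\epsilon$ of additional samples, the worst-case ratio between the optimal and the greedy Fiedler value is $(1+\sqrt{n/k})\,n^{o(1)}$. The behavior of the rule thus changes at $k\approx n$, from a polynomial loss to a subpolynomial one.

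The guarantees are asymptotic. Our constants are large, and the bounds give no numerical information at the sizes of the experiments in \cite{OXXY}. We have also not determined the subpolynomial factor: from the empty graph, the loss that we exhibit for $m\ge(1+\epsilon)n$ is only a constant. Whether greedy sampling always comes within a constant or polylogarithmic factor of \eqref{eq:trace} in this range remains open. Finally, \cite{GB} allows the new edges to be restricted to an arbitrary candidate set, and our analysis does not cover that case.

\newpage
\appendix

\section{Proof of Theorem \ref{tm}}\label{proof}

Call a matrix \emph{grounded} if it is a Laplacian plus a diagonal matrix with positive diagonal. We use the standard facts that a grounded matrix is positive definite, that its inverse has nonnegative entries, and that its principal submatrices are grounded. Since $L^\kappa\one=\kappa$, it follows that
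\begin{equation}\label{eq:maxprinciple}
|L^\kappa f|\le\kappa\quad\Longrightarrow\quad\|f\|_\infty\le1 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lm1}]
Write $L=L_{t-1}$, $b=b_t$, $\psi=\psi_t$ and $\lambda'=\lambda_2(G_{t-1})$, and normalize so that $\|\psi\|_\infty=1$. Adding edges cannot decrease the Fiedler value, so $\lambda'<\lambda$.

We first show that $b^T\psi\ge1$. Changing the signs of both $\psi$ and $b$ if necessary, assume that $\psi(x)=1$ for some $x$. With replacement, the claim holds because $\psi$ has a negative entry. Without replacement, $G_{t-1}$ is simple and not complete, so $\lambda'$ is at most its minimal degree \cite{Fiedler}. The eigenvalue equation at $x$ and the condition $\psi\bot\one$ give
\[
\sum_{y\ne x,\ y\not\sim x}(1-\psi(y))=n-\lambda'\ge n-\deg(x)>0 .
\]
This sum has $n-1-\deg(x)$ terms, so one of them is at least $1$. The claim follows.

By \eqref{eq:sep}, it now suffices to find $\phi$ with $|L^\kappa\phi|\le2\kappa$ and $b^T\phi\ge1/2$.

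\medskip
Case 1: $a=\lambda n/k$. Then $|L\psi|\le\lambda\one\le\kappa$, and we take $\phi=\psi$.

\medskip
Case 2: $a=8\lambda\log n/\lambda^*$. Let $M=L+aL_H$. As $a\le1$, we have $M\succeq a(L_0+L_H)$, so $\lambda_2(M)\ge a\lambda^*$. The matrices $e^{-\tau M}$ are stochastic and $\psi\bot\one$, whence
\[
\|M^\dag\psi\|_\infty\le\int_0^\infty\|e^{-\tau M}\psi\|_\infty\,d\tau
\le\int_0^\infty\min\{1,\sqrt n\,e^{-a\lambda^*\tau}\}\,d\tau
\le\frac{2\log n}{a\lambda^*}=\frac1{4\lambda}.
\]
Put $z=\lambda'M^\dag\psi$ and $\phi=\psi-z$. Then $\|z\|_\infty\le1/4$, so $b^T\phi\ge1/2$ and $\|\phi\|_\infty\le5/4$. Moreover,
\[
L\phi=\lambda'\psi-(M-aL_H)z=aL_Hz,
\]
so $|L\phi|\le ad_H/2\le\kappa/2$. Therefore $|L^\kappa\phi|\le2\kappa$.
\end{proof}

We turn to Lemma \ref{lm2} and adopt its hypotheses. Put $A_t=\Delta_t^\kappa$. For a nonempty $T\subseteq\{1,\dots,N\}$, define its \emph{capacity} and its \emph{density} by
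\[
c(T)=\min\{\varphi^TA_{\max T}\,\varphi\colon\varphi(i_t)=1\text{ for all }t\in T\},
\qquad
D(T)=\frac{w|T|}{c(T)} .
\]
Every admissible $\varphi$ has an entry equal to $1$, and $\varphi=\one$ is admissible. Hence
\begin{equation}\label{eq:range}
\frac{\|\kappa\|_1}{3n}\le\min\kappa\le c(T)\le\|\kappa\|_1 .
\end{equation}
The plan is to show that a dense set contains a subset of much smaller capacity and only slightly smaller density. By \eqref{eq:range}, this cannot be repeated many times. We begin with sets of one element.

\begin{lem}\label{lm4}
For every $t$, we have $c(\{t\})\ge w/256$.
\end{lem}

\begin{proof}
Drop the index $t$. The minimizer in the definition of the capacity is $\varphi=A^{-1}e_i/A^{-1}(i,i)$. The vector $y=A^{-1}e_j-\varphi(j)A^{-1}e_i$ vanishes at $i$, and $Ay$ is nonnegative away from $i$. Inverting the principal submatrix of $A$ on $V\setminus\{i\}$ shows that $y\ge0$. Since $A^{-1}\kappa=\one$, we have $1-\varphi(j)=\kappa^Ty\ge0$. Now $A^{-1}b=(1-\varphi(j))A^{-1}e_i-y$, and so
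\[
\tfrac18\le\kappa^T|A^{-1}b|\le2(1-\varphi(j)).
\]
Finally, $A\succeq wbb^T$ gives $\varphi^TA\varphi\ge w(1-\varphi(j))^2\ge w/256$.
\end{proof}

\begin{lem}\label{lm5}
Let $\ell=\lceil\log_2n\rceil$ and $\beta=10^{15}\ell^2$. If $D(T)\ge\beta$, then there is a nonempty $T'\subseteq T$ with
\[
D(T')\ge\frac{D(T)}\beta
\qquad\text{and}\qquad
c(T')\le\frac\beta{D(T)}\,c(T).
\]
\end{lem}

\begin{proof}
The hypotheses of Lemma \ref{lm2} pass to subsequences, so we may relabel $T$ as $\{1,\dots,v\}$. Write $c=c(T)$ and $D=D(T)=wv/c$, and set
\[
\sigma=\frac{10^5c}{v}=\frac{10^5w}{D},\qquad s=\ell\sigma,\qquad p=2\ell-1 .
\]
Then $\sigma\le w/256$, and
\begin{equation}\label{eq:s}
\frac{s^2v}{w}=\frac{10^{10}\ell^2c}{D}.
\end{equation}
Let $Q_t$ be the $n\times t$ matrix with columns $e_{i_1},\dots,e_{i_t}$, and let $\nu_t=Q_tQ_t^T$, which is diagonal. Put $\nu_0=0$. By \eqref{eq:sep}, there are vectors $f_t$ with $|A_tf_t|\le\kappa$ and $b_t^Tf_t\ge1/8$.

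\bigskip
\noindent\textbf{Step 1: most walks are stopped at earlier endpoints.}
Let
\[
q_t=(A_t+\sigma\nu_{t-1})^{-1}\kappa\ge0 .
\]
This is the probability that the walk is killed by $\kappa$ before it is stopped at the additional rate $\sigma\nu_{t-1}$. Call $t$ \emph{good} if $q_t(i_t)+q_t(j_t)\le1/48$. We claim that at least $v/2$ indices are good. Define
\[
E(A,\nu)=\min_q\big\{(\one-q)^TA(\one-q)+\sigma q^T\nu q\big\}.
\]
Then $E(A_0,\nu_0)=0$. Also $E(A_v,\nu_v)\le c$, as we may take $\one-q$ to be the minimizer for $c(T)$. The minimizer for $E(A_t,\nu_{t-1})$ is $q_t$, and using it as a test vector for $E(A_{t-1},\nu_{t-1})$ gives
\[
E(A_t,\nu_{t-1})-E(A_{t-1},\nu_{t-1})\ge w(b_t^Tq_t)^2 .
\]
By Lemma \ref{lm4}, $z^TA_tz\ge\sigma z(i_t)^2$ for every $z$. Substituting $q=q_t+z$, we get
\begin{align*}
E(A_t,\nu_t)-E(A_t,\nu_{t-1})
&=\min_z\big\{z^T(A_t+\sigma\nu_{t-1})z+\sigma(q_t(i_t)+z(i_t))^2\big\}\\
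&\ge\frac\sigma2\,q_t(i_t)^2 .
\end{align*}
Summing over $t$ yields $\sum_t\big[\frac\sigma2q_t(i_t)^2+w(b_t^Tq_t)^2\big]\le c$. Since $q_t(i_t)+q_t(j_t)=2q_t(i_t)-b_t^Tq_t$ and $\sigma\le w$,
\[
\sum_{t=1}^v\big(q_t(i_t)+q_t(j_t)\big)^2\le\frac{16c}\sigma=\frac{16v}{10^5}.
\]
The claim follows, because $16\cdot48^2<10^5/2$.

\bigskip
\noindent\textbf{Step 2: good pairs stay separated after $\ell$ stops.}
Put $B_t=A_t+s\nu_{t-1}$ and
\[
K_t=sQ_t^T(A_t+s\nu_t)^{-1}Q_t,\qquad
\tilde K_t=sQ_{t-1}^TB_t^{-1}Q_{t-1},\qquad
y_t=Q_{t-1}^TB_t^{-1}b_t .
\]
The matrices $K_0$ and $\tilde K_1$ are empty and have trace zero. All the $K_t$ and $\tilde K_t$ are symmetric and positive semidefinite, with nonnegative entries. The row sums of $K_t$ are at most $1$, since $K_t\one=Q_t^T\big(\one-(A_t+s\nu_t)^{-1}\kappa\big)$.

Fix a good $t$; note that $t\ge2$, since $q_1=\one$. The matrix $P=sB_t^{-1}\nu_{t-1}$ and the vector $\eta=B_t^{-1}\kappa$ have nonnegative entries. The definition of $q_t$ can be written as $q_t=\eta+(1-1/\ell)Pq_t$. Iterating this identity and using $(1-1/\ell)^{\ell-1}\ge1/3$, we obtain
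\[
\sum_{r=0}^{\ell-1}P^r\eta\le3q_t .
\]
On the other hand, $|f_t-Pf_t|=|B_t^{-1}A_tf_t|\le\eta$. It follows that $|f_t-P^\ell f_t|\le3q_t$, and therefore
\[
\frac1{16}=\frac18-\frac3{48}\le b_t^TP^\ell f_t=s\,y_t^T\tilde K_t^{\ell-1}Q_{t-1}^Tf_t .
\]
By \eqref{eq:maxprinciple}, $\|Q_{t-1}^Tf_t\|^2\le v$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:good}
y_t^T\tilde K_t^{p-1}y_t=\|\tilde K_t^{\ell-1}y_t\|^2\ge\frac1{256s^2v}
\qquad\text{for every good }t .
\end{equation}

\bigskip
\noindent\textbf{Step 3: some return probability is large.}
We follow $\tr K_t^p$, which falls when edges are added and can rise when an endpoint is added. For every $t$,
\[
(A_{t-1}+s\nu_{t-1})^{-1}\succeq(B_t-wb_tb_t^T)^{-1}\succeq B_t^{-1}+wB_t^{-1}b_tb_t^TB_t^{-1},
\]
so $K_{t-1}\succeq\tilde K_t+sw\,y_ty_t^T$. The function $K\mapsto\tr K^p$ is convex on positive semidefinite matrices, with gradient $pK^{p-1}$. Hence
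\begin{equation}\label{eq:fall}
\tr K_{t-1}^p\ge\tr\tilde K_t^p+psw\,y_t^T\tilde K_t^{p-1}y_t .
\end{equation}
Next, the matrix
\[
B_t^{-1}-(A_t+s\nu_t)^{-1}=sB_t^{-1}e_{i_t}e_{i_t}^T(A_t+s\nu_t)^{-1}
\]
has nonnegative entries. So the leading $(t-1)\times(t-1)$ block of $K_t$ is entrywise at most $\tilde K_t$. Expand $\tr K_t^p$ as a sum over closed walks of length $p$ on $\{1,\dots,t\}$. The walks that avoid $t$ contribute at most $\tr\tilde K_t^p$, and the walks that visit $t$ contribute at most $pK_t^p(t,t)$. Thus
\begin{equation}\label{eq:rise}
\tr K_t^p\le\tr\tilde K_t^p+pK_t^p(t,t).
\end{equation}
Combining \eqref{eq:good}--\eqref{eq:rise} and summing over $t$,
\[
0\le\tr K_v^p\le p\sum_{t=1}^vK_t^p(t,t)-\frac v2\cdot\frac{pw}{256sv}.
\]
Consequently there is an index $t$ with
\[
K_t^p(t,t)\ge\theta:=\frac w{512sv}.
\]

\bigskip
\noindent\textbf{Step 4: a level set has small capacity.}
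Fix this $t$. Write $K=K_t$, let $e$ be the last coordinate vector of $\R^t$, and put $\mu_r=e^TK^re$. Since $K\succeq0$ and $\mu_p>0$, all $\mu_r$ are positive and the ratios $\mu_{r+1}/\mu_r$ are nondecreasing. By \eqref{eq:range}, $\mu_1\le s/\min\kappa\le3ns/c$. With \eqref{eq:s}, this gives
\[
\frac{\mu_p}{\mu_1}\ge\frac{wc}{1536\,ns^2v}=\frac D{1536\cdot10^{10}\ell^2n}\ge\frac1n .
\]
As $p-1\ge\ell\ge\log_2n$, we conclude that $\mu_{p+1}/\mu_p\ge n^{-1/(p-1)}\ge1/2$.

Define
\[
g=s(A_t+s\nu_t)^{-1}Q_tK^{\ell-1}e\ge0,\qquad\gamma=Q_t^Tg=K^\ell e,
\]
so that $\gamma_u=g(i_u)$ for $u\le t$. Then $g^T(A_t+s\nu_t)g=s\mu_p$ and $\|\gamma\|^2=\mu_{p+1}$. Therefore
\begin{equation}\label{eq:g}
\sum_u\gamma_u\le1,\qquad
\|\gamma\|^2\ge\frac\theta2,\qquad
g^TA_tg=s(\mu_p-\mu_{p+1})\le s\|\gamma\|^2 .
\end{equation}
For $r\ge0$, let $\alpha_r=2^r\theta/4$ and $T_r=\{u\le t\colon\gamma_u\ge\alpha_r\}$. By \eqref{eq:g}, $|T_r|\le4/\theta$. The entries of $\gamma$ below $\alpha_0$ contribute at most $\theta/4\le\|\gamma\|^2/2$ to $\|\gamma\|^2$. Hence $T_0$ is nonempty and
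\[
\|\gamma\|^2\le8\sum_r\alpha_r^2|T_r| .
\]
Let $g_r=\min\{(g-\alpha_r/2)_+,\,\alpha_r/2\}$. The intervals $(\alpha_r/2,\alpha_r)$ are disjoint, so $\sum_rg_r\le g$ and $\sum_r|g_r(x)-g_r(y)|\le|g(x)-g(y)|$ for all $x,y$. Since $A_t$ is grounded, this implies $\sum_rg_r^TA_tg_r\le g^TA_tg$. If $T_r$ is nonempty, then $2g_r/\alpha_r$ is admissible for $c(T_r)$, and $A_{\max T_r}\preceq A_t$. Summing over the nonempty $T_r$, we find
\[
\sum_r\frac{\alpha_r^2}4\,c(T_r)\le g^TA_tg\le8s\sum_r\alpha_r^2|T_r| .
\]
So some nonempty $T'=T_r$ satisfies $c(T')\le32s|T'|$. For this set,
\[
D(T')\ge\frac w{32s}=\frac D{32\cdot10^5\ell},
\qquad
c(T')\le\frac{128s}\theta=\frac{2^{16}s^2v}w=\frac{2^{16}\,10^{10}\ell^2}D\,c,
\]
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm2}]
We may assume $N\ge1$. Let $T^{(0)}=\{1,\dots,N\}$. By \eqref{eq:range}, $wN/\|\kappa\|_1\le D(T^{(0)})$. Let $r$ be the integer with $\beta^r\le D(T^{(0)})<\beta^{r+1}$. If $r\ge1$, then $r$ applications of Lemma \ref{lm5} give nonempty sets $T^{(1)},\dots,T^{(r)}$ with
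\[
D(T^{(l)})\ge\beta^{r-l},\qquad c(T^{(l)})\le\beta^{-(r-l)}c(T^{(l-1)})\qquad(1\le l\le r).
\]
Multiplying the capacity bounds and using \eqref{eq:range}, we get $\beta^{r(r-1)/2}\le3n$. So in every case $r\le1+\sqrt{2\log(3n)/\log\beta}$, and
\[
\frac{wN}{\|\kappa\|_1}\le\beta^2\exp\sqrt{2\log(3n)\log\beta}.
\]
Since $\log\beta=O(\log\log n)$ for $n\ge3$, the right side is at most $\xi_n^{C_0}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm3}]
Let $U=\{t\le m\colon r_t>\rho\}$ and $u=|U|$. We may assume $u>k$. Put $A=L_0^\kappa$, let $B$ be the matrix with columns $b_t$ for $t\in U$, and let $W=B^TA^{-1}B$. Add only the edges of $U$ to $A$, in their original order. Omitting the other edges can only increase the resistances, so the matrix determinant lemma gives
\begin{equation}\label{eq:detlow}
\det(I+W)=\frac{\det(A+BB^T)}{\det A}\ge\prod_{t\in U}(1+r_t)\ge\rho^u .
\end{equation}
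Let $\tau_1\ge\dots\ge\tau_u\ge0$ be the eigenvalues of $W$. We bound them in two ways. Below, $b=e_i-e_j$ is arbitrary.

\medskip
\noindent\textbf{Bound on all eigenvalues.}
Given $f$, let $M$ be the largest value of $|f|$ at an endpoint of an edge of $H$. Then $aM^2\le f^T\diag(\kappa)f$. The vector $g=\mathrm{sign}(f)(|f|-M)_+$ vanishes at these endpoints, so $g^T(L_0+L_H)g\le f^TL_0f$. Hence
\[
|b^Tf|\le|b^Tg|+2M\le\sqrt{R^*f^TL_0f}+2\sqrt{f^T\diag(\kappa)f/a}\le\sqrt{(R^*+4/a)\,f^TAf}.
\]
The assumption $X>1$ implies $R^*<1/a$. So $b^TA^{-1}b\le5/a$, and $\sum_l\tau_l\le5u/a$.

\medskip
\noindent\textbf{Bound on all but $k$ eigenvalues.}
The kernel of $L_H$ has codimension at most $k$. Choose a basis of it that is orthonormal for the form $f^TAf$, and extend this to such a basis of $\R^n$. Then $A^{-1}=\sum ff^T$, summed over the whole basis. Let $Z$ be the part of the sum that comes from $\ker L_H$. The matrix $A^{-1}-Z$ has rank at most $k$, and
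\[
b^TZb=\max_{0\ne f\in\ker L_H}\frac{(b^Tf)^2}{f^TAf}\le R^*,
\]
since $f^TAf\ge f^T(L_0+L_H)f$ on $\ker L_H$. By Weyl's inequalities, $\sum_{l>k}\tau_l\le\tr(B^TZB)\le uR^*$.

\medskip
Apply the inequality of arithmetic and geometric means to the first $k$ eigenvalues and to the remaining ones. Using $a<1$ and $(u/k)^k(u/(u-k))^{u-k}\le2^u$, we obtain
\[
\det(I+W)\le\Big(\frac{6u}{ak}\Big)^k\Big(\frac{u(1+R^*)}{u-k}\Big)^{u-k}\le\big(12(1+R^*)\big)^uX^k .
\]
Comparison with \eqref{eq:detlow} gives $X^{2u/(2+\epsilon)}\le X^k$. As $X>1$, this means $u\le(1+\epsilon/2)k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tm}]
Fix $\lambda>\lambda_2(G_m)$. Let $a$ and $\kappa$ be as in \eqref{eq:kappa}, and $X$ and $\rho$ as in Lemma \ref{lm3}. We claim that
\begin{equation}\label{eq:X}
X\le\big(72\,\xi_n^{C_0}/\epsilon\big)^{3/\epsilon}.
\end{equation}
This is clear if $X\le1$. Suppose $X>1$, so that $a<1$ and $\rho>1$. Let $t_1<\dots<t_N$ be the steps with $r_t\le\rho$. By Lemma \ref{lm3}, $N\ge\epsilon k/2$. Put
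\[
w=1/\rho,\qquad\Delta_0=L_0,\qquad\Delta_l=L_{t_l-1}+wb_{t_l}b_{t_l}^T\quad(1\le l\le N).
\]
Since $w\le1$, we have $\Delta_{l-1}\preceq L_{t_l-1}$, and so $\Delta_l\succeq\Delta_{l-1}+wb_{t_l}b_{t_l}^T$. Lemma \ref{lm1} and \eqref{eq:SM} give $\sep_\kappa(\Delta_l,b_{t_l})\ge1/8$. Also $\min\kappa\ge ak/n=\|\kappa\|_1/(3n)$. Lemma \ref{lm2} therefore applies, and
\[
\frac{\epsilon k}2\le N\le3ak\rho\,\xi_n^{C_0}=36k\,\xi_n^{C_0}X^{-\epsilon/(2+\epsilon)} .
\]
This proves \eqref{eq:X}.

By \eqref{eq:kappa}, $a\le8\lambda\log n/\max\{\lambda^*,k/n\}$. Hence
\[
\lambda\ge\frac1{8X\log n}\cdot\frac{\max\{\lambda^*,k/n\}}{1+R^*}.
\]
By \eqref{eq:X}, $8X\log n\le\xi_n^{C_\epsilon}$ for a constant that depends only on $\epsilon$. Letting $\lambda$ decrease to $\lambda_2(G_m)$ gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co1}]
Let $k=\lfloor m/(1+\epsilon)\rfloor$, so that $k\ge n$ and $k\ge m/4$. Apply Theorem \ref{tm} to any $H$ with $k$ edges that contains a spanning star. For such an $H$, we have $R^*\le2$.
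\end{proof}

\begin{proof}[Proof of Corollary \ref{co2}]
We may assume $\OPT_k(G_0)>0$. Let $H$ be optimal. We first check that $R^*\le8/\sqrt{\lambda^*}$.

Let $f\bot\one$ be the potential of a unit current between two vertices at resistance $R^*$. Its energy is $R^*$, so $\|f\|^2\le R^*/\lambda^*$. No edge carries a current larger than $1$, and every edge has weight at least $1$. So $f$ changes by at most $1$ along an edge. Changing the sign of $f$ if necessary, some vertex has $f\ge R^*/2$. On a path from it to a vertex with $f\le0$, the first $\lfloor R^*/4\rfloor+1$ vertices have $f\ge R^*/4$. Thus $(R^*/4)^3\le R^*/\lambda^*$, which is the required bound.

Since $\max\{\lambda^*,k/n\}\ge\sqrt{\lambda^*k/n}$, it follows that
\[
\frac{\lambda^*(1+R^*)}{\max\{\lambda^*,k/n\}}\le1+8\sqrt{n/k},
\]
and Theorem \ref{tm} gives the result.
\end{proof}

\section{Proofs of Theorems \ref{tm2} and \ref{tm3}}\label{proof2}

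\begin{proof}[Proof of Theorem \ref{tm2}]
Let $o$ and $o'$ be the centers, and let $q=kh$ be the number of legs at each. Two legs joined at their tips form a \emph{bridge}, which is a path with $2h+1$ edges from $o$ to $o'$. The other legs are called \emph{free}.

\medskip
\noindent\textbf{Lower bound on the optimum.}
Choose $k$ free legs on each side, pair them up, and in each pair join the two vertices adjacent to the centers. Let $f$ be any vector, and let $\mathcal E$ be its energy $f^TLf$ in the new graph. There are $k$ edge-disjoint paths of length three from $o$ to $o'$, so $(f(o)-f(o'))^2\le3\mathcal E/k$. Let $o_x$ denote the center on the side of $x$. The Cauchy--Schwarz inequality along each leg gives $\sum_x(f(x)-f(o_x))^2\le h^2\mathcal E$. As $n\le4kh^2$,
\[
\sum_x\Big(f(x)-\frac{f(o)+f(o')}2\Big)^2\le2h^2\mathcal E+\frac{3n}{2k}\mathcal E\le8h^2\mathcal E .
\]
For $f\bot\one$ the left side is at least $\|f\|^2$. So the Fiedler value is at least $1/(8h^2)$.

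\medskip
\noindent\textbf{The greedy run.}
We show by induction that, as long as $t+1\le q/3$, the graph $G_t$ consists of $t+1$ bridges together with $q-t-1$ free legs on each side. This is true for $t=0$. Suppose it is true for $t$.

Consider the vector that equals $1$ on $o$ and its free legs, equals $-1$ on $o'$ and its free legs, and is linear along the bridges. It is orthogonal to $\one$, and so
\begin{equation}\label{eq:spider}
\lambda_2(G_t)\le\frac{4(t+1)}{(2h+1)\cdot2h(q-t-1)}\le\frac1{h(2h+1)}<\frac4{(2h+1)^2}\le2-2\cos\frac\pi{2h+1}.
\end{equation}
Thus $\lambda_2(G_t)=2-2\cos\vartheta$ with $0<\vartheta<\pi/(2h+1)$. Let $\psi$ be a Fiedler vector. The eigenvalue equation determines $\psi$ from its values at the centers. At the $r$th vertex from $o$, its value is
\[
\psi(o)\,\frac{\cos((h+\frac12-r)\vartheta)}{\cos((h+\frac12)\vartheta)}
\]
on a free leg, and
\[
\frac{\psi(o)\sin((2h+1-r)\vartheta)+\psi(o')\sin(r\vartheta)}{\sin((2h+1)\vartheta)}
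\]
on a bridge. The free legs at $o'$ are treated in the same way. All coefficients in these formulas are nonnegative, so by symmetry $\sum_x\psi(x)$ is a positive multiple of $\psi(o)+\psi(o')$. We may therefore normalize so that $\psi(o)=1$ and $\psi(o')=-1$.

The values on a bridge are then $\sin((h+\frac12-r)\vartheta)/\sin((h+\frac12)\vartheta)$, which lie in $[-1,1]$. Along a free leg, $|\psi|$ increases strictly from $1$. So the maximum of $\psi$ is attained exactly at the free tips on the side of $o$, and the minimum exactly at the free tips on the side of $o'$. These vertices are nonadjacent. Both versions of greedy sampling thus create one more bridge, which completes the induction.

The first inequality in \eqref{eq:spider}, with $q-m-1\ge2q/3$, gives $\lambda_2(G_m)\le3(m+1)/(2kh^3)$. If $h\ge9$ and $m\le2k$, then $m+1\le3k\le q/3$. The ratio of the two bounds is then at least $h/36\ge\frac1{72}\sqrt{n/k}$.
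\end{proof}

\begin{proof}[Proof of Theorem \ref{tm3}]
(a) Suppose the graph consists of the path $1,\dots,j-1$ and the isolated vertices $j,\dots,n$, where $2\le j\le n$. Then $e_1+\dots+e_{j-1}-(j-1)e_j$ is a Fiedler vector, and $(j-1,j)$ is a maximizing pair. So the run can build the path on $n$ vertices, whose Fiedler value is $2-2\cos(\pi/n)\le\pi^2/n^2$. A star has Fiedler value $1$.

(b) We show that adding the pairs in the order
\[
(1,2),(1,3),\dots,(1,n),(2,3),(2,4),\dots
\]
is a greedy run. Just before $(r,j)$ is added, the vertices $1,\dots,r-1$ are adjacent to all others. The remaining vertices induce a disconnected graph $G'$, made of a star on $\{r,\dots,j-1\}$ and the isolated vertices $j,\dots,n$. The Laplacian eigenvalues of the whole graph are $0$, then $r-1+\lambda_l(G')$ for $l\ge2$, and $n$ with multiplicity $r-1$. Hence $\lambda_2=r-1$, and
\[
e_r+\dots+e_{j-1}-(j-r)e_j
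\]
is a Fiedler vector. Its maximum is attained at $r$ and its minimum at $j$, and these vertices are nonadjacent. So $(r,j)$ is a valid choice in both versions.

After $m=rn-\binom{r+1}2$ steps the next pair is $(r+1,r+2)$, and the same computation gives $\lambda_2(G_m)=r$.
\end{proof}

\end{document}
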